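# Better Matchings with Fewer Solver Calls: Tight Bounds for Repairing a Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a solver chooses a matching from predicted weights, and that some hand-written rule makes better use of the same predictions. Colini Baldeschi et al. (2025) repair the predictor by multicalibration, so that the solver comes within $\varepsilon$ of the best rule and the mean square error does not increase. The repaired predictor itself calls the solver, up to $O(kr/\varepsilon^2)$ times per prediction, where $k$ bounds the size of a solution and $r$ bounds the initial error.

We determine how many calls are needed when the solver is a black box. For general linear problems their bound is optimal, even with a single rule. If the rules return solutions of maximum size, as one may assume for matchings and matroids, the answer is $\Theta(Q^2)$, where $Q=\min\{k,\sqrt{kr}/\varepsilon\}$. It falls to $\Theta(Q)$ if predictions may range over $[0,2]$ instead of $[0,1]$. For matchings on $n$ nodes, the worst-case bound thus drops from $O(n^3/\varepsilon^2)$ calls to $O(n^2)$ and $O(n)$, respectively. These savings require giving up multicalibration: a multicalibrated repair needs $\Omega(kr/\varepsilon^2)$ calls even when all solutions have the same size.

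## 1 Introduction

Many allocation systems predict the weights of an optimization problem and pass them to an exact solver. When the predictions are biased, a heuristic can beat the solver. Colini Baldeschi et al. (2025) propose to keep the solver and absorb such heuristics into the predictor. From a predictor $\gamma$ and a class of rules $\mathcal C$, they build a predictor $\hat\gamma$ with two properties. It is *competitive*: the solver does nearly as well on $\hat\gamma$ as the best rule does on $\gamma$. It is also *harmless*: its mean square error is at most that of $\gamma$. The difficulty is to have both, since $\gamma$ is harmless and the indicator vector of the best rule's solution is competitive.

Their construction has a cost at deployment. One of its multicalibration tests depends on the solver's answer to the current prediction. Evaluating $\hat\gamma$ on a new context therefore replays the boosting procedure, with up to one solver call per iteration. For matchings, their bound on the number of iterations reaches $O(n^3/\varepsilon^2)$, which they list as a limitation.

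An example shows why some calls are needed. Take $2k+1$ nodes: $k$ workers, a regular job for each worker, and one spare job. Each worker's regular edge has weight $1/2$ and is predicted correctly. Each edge from a worker to the spare job has weight $1/4$ but is predicted at $3/4$. All other weights and predictions are zero. The rule "use the regular jobs" beats every other matching by at least $1/4$, so for $\varepsilon<1/4$ the solver must be made to follow it.

Consider a repair that, like boosting, changes only edges returned by the rule or the solver. With $q$ calls it sees at most $q$ edges to the spare job, and correcting one lowers the squared error by at most $1/4$. Every other worker's regular edge must be inflated to at least $3/4$, which adds at least $1/16$. Harmlessness forces $q/4\ge(k-q)/16$, that is, $q\ge k/5$.

Each solver call finds errors, and correcting them pays for the distortion needed to suppress the errors not yet found. We work out this trade-off for arbitrary black-box repairs.

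### 1.1 Our Results

Let feasible solutions have at most $k$ elements, let $\gamma$ have mean square error at most $r$, and put
$$Q=\min\{k,\ \sqrt{kr}/\varepsilon\}.$$
Call an instance *balanced* if every rule returns a feasible set of maximum cardinality. The table gives the optimal number of solver calls per prediction for a harmless predictor.

| Row | Goal | Instances | Range of predictions | Solver calls |
|---|---|---|---|---|
| 1 | competitive | balanced | $[0,2]$ or $[0,\infty)$ | $\Theta(Q)$ |
| 2 | competitive | balanced | $[0,1]$ | $\Theta(Q^2)$ |
| 3 | competitive | all | $[0,\infty)$ | $\Theta(Q^2)$ |
| 4 | competitive | all | $[0,1]$ | $\Theta(kr/\varepsilon^2)$ |
| 5 | multicalibrated | balanced or all | $[0,1]$ or $[0,\infty)$ | $\Theta(kr/\varepsilon^2)$ |

The upper bounds in rows 4 and 5 are those of Colini Baldeschi et al. Theorem 3.1 proves the other three, and Theorem 4.1 proves all five lower bounds, for $\varepsilon\le1/32$ and $Q$ above an absolute constant. The upper bounds hold on every context. The lower bounds hold on average over contexts, with one rule and noiseless labels, even after training that is exponentially long in $k$.

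Row 4 says that boosting is optimal in the generality in which it was proposed. Rows 1 and 2 say that on balanced instances the cost can be made independent of the precision, the initial error and the number of elements. Row 5 says that no better multicalibration algorithm can achieve this. Indeed, for fixed $k$ and $r$, the ratio between row 5 and either of the first two rows is unbounded as $\varepsilon\to0$.

The faster predictors need no extra data. They use $\tilde O(k^2\varepsilon^{-2}\log|\mathcal C|)$ samples, which up to logarithmic factors is the standard bound for selecting the best rule.

**Beyond matching.** For matroids, $O(Q)$ calls suffice with predictions in $[0,1]$. For choosing the best action, a constant number suffices (Section 5).

### 1.2 Related Work

Multicalibration is due to Hébert-Johnson et al. (2018), and the weighted version used here to Gopalan et al. (2022). Tests that depend on the downstream decision appear in Zhao et al. (2021) and Noarov et al. (2023). After Colini Baldeschi et al. (2025), the closest work is that of Globus-Harris et al. (2024). They also post-process a predictor so that a linear optimizer competes with given policies while the squared error decreases. Their bound on the number of rounds is linear in the dimension and quadratic in the inverse tolerance.

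Most recent complexity results concern training. Collina et al. (2026) determine the sample complexity of multicalibration, and Okoroafor (2026) studies it under oracle access to the tests. Noarov and Roth (2026) obtain deterministic scalar predictors that pass finitely many tests from $\tilde O(\varepsilon^{-2})$ samples, so that rate is not new. Closer to our lower bounds, Chen et al. (2018) show that a simulator must evaluate many members of a large family of distinguishers. Our hard instances have only two tests, and four of our five bounds do not ask for any test to be passed.

Our update is the structured perceptron of Collins (2002), with steps tied to the current violation as in Crammer et al. (2006). Changing weights to make a given solution optimal is inverse optimization (Ahuja and Orlin, 2001), for which Bärmann et al. (2018) and Bérczi et al. (2023) give solver-based methods. In our problem the given solution is only better on average, and the weights must not move away from an unknown truth. The new algorithmic ingredients are a schedule of growing steps and a learned stopping rule.

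The lower bounds use the familiar fact that a linear oracle reveals one vertex at a time (see Lan, 2013), together with the polynomial designs of Nisan and Wigderson (1994).

## 2 Preliminaries

Let $E$ be a set of $m$ elements, and let $\mathcal F$ be a nonempty family of feasible subsets of size at most $k$. For a vector $p$, write $p(S)=\sum_{e\in S}p(e)$. The *solver* $c^\star$ maps $p$ to a set of $\mathcal F$ maximizing $p(S)$, with arbitrary deterministic tie-breaking. A *rule* is a map $c:[0,1]^E\to\mathcal F$, and $\mathcal C$ is a finite class of rules.

Contexts and weights $(x,y)\in\mathcal X\times[0,1]^E$ are drawn from an unknown distribution $\mathcal D$. Put $\mu(x)=\mathbb E[y\mid x]$ and $\operatorname{err}(f)=\mathbb E\|f(x)-\mu(x)\|_2^2$. We are given $\gamma:\mathcal X\to[0,1]^E$ with $\operatorname{err}(\gamma)\le r$, and a precision $\varepsilon\in(0,1)$.

**Definition 2.1.** A predictor $\hat\gamma$ is

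- *harmless* if $\operatorname{err}(\hat\gamma)\le\operatorname{err}(\gamma)$;
- *competitive* if $\max_{c\in\mathcal C}\mathbb E[y(c(\gamma(x)))]\le\varepsilon+\mathbb E[y(c^\star(\hat\gamma(x)))]$;
- *multicalibrated* if $|\mathbb E\langle\mathbf 1_{S(x)},y-\hat\gamma(x)\rangle|\le\varepsilon/2$ for $S(x)=c^\star(\hat\gamma(x))$ and for each $S(x)=c(\gamma(x))$ with $c\in\mathcal C$.

If $\hat\gamma$ takes values above $1$, its error is measured without clipping.

**Definition 2.2.** A *black-box learner* knows $E,\mathcal X,k,r,\varepsilon,\gamma$ and $\mathcal C$, and may draw samples and call the solver. It outputs a procedure that computes $\hat\gamma(x)$ from $x$ using further solver calls, on arbitrary and adaptively chosen vectors. Neither the learner nor the procedure has any other access to $\mathcal F$. We count the calls made by the procedure.

**Fact 2.3** (Colini Baldeschi et al., 2025, Theorems 3.1 and 3.3). *A multicalibrated predictor is competitive. From $\operatorname{poly}(k,r,1/\varepsilon,\log|\mathcal C|)$ samples, boosting returns with high probability a harmless multicalibrated predictor with range $[0,1]$, after $O(kr/\varepsilon^2)$ iterations.*

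They state this for matchings, but the proof uses only $|S|\le k$: if a test is violated by $\varepsilon/4$, a step of size $\varepsilon/(4k)$ lowers the error by at least $\varepsilon^2/(16k)$. Each iteration adds at most one solver call to the predictor.

We assume $2kr\ge\varepsilon^2$, since otherwise $\gamma$ is already competitive by Cauchy–Schwarz. Matching instances on the complete graph are balanced without loss of generality, because pairing up the nodes that a rule leaves uncovered can only increase its value.

## 3 Learning Matchings with Few Solver Calls

### 3.1 Optimization Guarantees

**Theorem 3.1.** *Let $\delta\in(0,1)$. There is a black-box learner that does not need to know $r$, draws $\tilde O(k^2\varepsilon^{-2}\log(2|\mathcal C|/\delta))$ samples, and with probability at least $1-\delta$ returns a deterministic predictor with the following properties. It is harmless and competitive. On every context it evaluates one rule and makes*

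- *(a) $O(Q)$ solver calls, with range $[0,2]$, if the instance is balanced;*
- *(b) $O(Q^2)$ solver calls, with range $[0,1]$, if the instance is balanced;*
- *(c) $O(Q^2)$ solver calls, with range $[0,\infty)$, on any instance.*

Here $\tilde O$ hides factors polylogarithmic in $k/\varepsilon$. Between two calls, the predictor only performs a clipped vector update.

### 3.2 Iterative Repair Algorithm

The three cases use one algorithm, with a cap $U$ and a parameter $\kappa$:
$$(U,\kappa)=(2,4)\ \text{in (a)},\qquad(1,2k)\ \text{in (b)},\qquad(\infty,2k)\ \text{in (c)}.$$
Let $\theta=\varepsilon/6$ and $\zeta=\theta^2/(1600km)$.

The learner first picks the empirically best rule $\hat c$ on $O(k^2\varepsilon^{-2}\log(2|\mathcal C|/\delta))$ samples. By Hoeffding's inequality, with probability $1-\delta/2$ its value is within $\theta$ of the best in $\mathcal C$. Write $A=A(x)=\hat c(\gamma(x))$. Let $\operatorname{clip}$ truncate the coordinates in $A$ to $[0,U]$ and the others to $[0,1-\zeta]$.

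> **Algorithm 1: the trajectory of a context $x$.**
> Set $p_1=\gamma(x)$. For $t=1,2,\dots$:
> 1. Compute $Z_t=c^\star(p_t)$. If $A\subseteq Z_t$, the trajectory ends at step $t$.
> 2. Let $g_t=p_t(Z_t)-p_t(A)$.
> 3. If $t$ is a power of two, set $\ell=t$, and let $G_\ell$ be the least number in $\{\theta,2\theta,4\theta,\dots\}$ that is at least $g_t+\theta$.
> 4. Set $\eta_t=\dfrac{G_\ell}{800k}\max\{1,\ell/\kappa^2\}$ and $p_{t+1}=\operatorname{clip}\big(p_t+\eta_t(\mathbf 1_A-\mathbf 1_{Z_t})\big)$.

For a power of two $\ell$, the steps $\ell,\dots,2\ell-1$ form *phase* $\ell$. Its *level* is $G_\ell$, and its step size is the constant $\eta_\ell$. The trajectory uses no labels. The data will only decide where to stop it.

### 3.3 Analysis of Algorithm 1

Fix a context. Along its trajectory, weights in $A$ never decrease and weights outside $A$ never increase. Hence $p_t(Z)-p_t(A)$ is nonincreasing in $t$ for each $Z$, and
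$$k\ge g_1\ge g_2\ge\dots\ge0,\qquad g_\ell+\theta\le G_\ell<2(g_\ell+\theta).\tag{1}$$
The levels are therefore nonincreasing as well.

Say that update $t$ *hits* $e$ if $e\in A\setminus Z_t$ and $p_t(e)<U$. Let $h_t$ be the number of elements it hits. The next lemma is the only place where the three cases differ.

**Lemma 3.2.** *Every update $t\ge2$ satisfies $|A\triangle Z_t|\le\kappa h_t$. In particular, $h_t\ge1$.*

*Proof.* Let $a=|A\setminus Z_t|\ge1$. In case (c), $h_t=a$ and $|A\triangle Z_t|\le2k$.

On a balanced instance $|Z_t\setminus A|\le a$, so the optimality of $Z_t$ gives
$$U(a-h_t)\le p_t(A\setminus Z_t)\le p_t(Z_t\setminus A)\le(1-\zeta)a.\tag{2}$$
In case (b), this yields $h_t\ge1$, which suffices. In case (a), it yields $h_t\ge a/2$, and so $|A\triangle Z_t|\le2a\le4h_t$. ∎

**Lemma 3.3.** *Each phase contains at most $41\kappa k$ hits. The trajectory has fewer than $T_0=123\kappa k$ updates.*

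*Proof.* For an update $t$ in phase $\ell$, monotonicity gives
$$\sum_{e\in A\setminus Z_t}\big(p_t(e)-p_\ell(e)\big)\le\big[p_\ell(Z_t)-p_\ell(A)\big]-\big[p_t(Z_t)-p_t(A)\big]\le g_\ell-g_t\le G_\ell.\tag{3}$$
All terms on the left are nonnegative. At its $j$-th hit in the phase, an element is still below $U$, so none of its earlier increases was clipped. Its term in (3) is then $(j-1)\eta_\ell$.

Let $N_e$ count the hits on $e$ in the phase, and let $H=\sum_{e\in A}N_e$. Summing (3) over the at most $\ell$ updates of the phase gives
$$\sum_{e\in A}N_e(N_e-1)\le\frac{2\ell G_\ell}{\eta_\ell}\le1600\kappa^2k.$$
By Cauchy–Schwarz, the left side is at least $H^2/k-H$. Thus $H(H-k)\le(40\kappa k)^2$, and $H\le k+40\kappa k\le41\kappa k$.

By Lemma 3.2, no phase has more than $41\kappa k$ updates. A completed phase therefore has $\ell\le41\kappa k$. The completed phases contain fewer than $82\kappa k$ updates in total, and the next phase contains at most $41\kappa k$. ∎

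A single update may overshoot and increase the error. The next lemma shows that the progress of each phase pays for the overshooting in the following one.

**Lemma 3.4.** *For every step $\tau$ of the trajectory and every $\mu\in[0,1]^E$,*
$$\|p_\tau-\mu\|^2\le\|p_1-\mu\|^2-2\sum_{t<\tau}\eta_t\big(\mu(A)-\mu(Z_t)-\theta\big).$$

*Proof.* Assume $\tau\ge2$. Before clipping, update $t$ changes the squared distance to $\mu$ by exactly
$$-2\eta_t\big(\mu(A)-\mu(Z_t)-\theta\big)-2\eta_t(g_t+\theta)+\eta_t^2|A\triangle Z_t|.$$
Projection onto $[0,U]^A\times[0,1]^{E\setminus A}$ does not increase this distance. The further truncation at $1-\zeta$ acts only in the first update, and adds at most $2m\zeta$ to the squared distance.

Summing over the updates $t<\tau$ of phase $\ell$, define
$$\mathrm{gain}_\ell=\sum_t\eta_t(g_t+\theta),\qquad\mathrm{cost}_\ell=\sum_t\eta_t^2|A\triangle Z_t|.$$
It suffices to prove
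$$2m\zeta+\sum_\ell\mathrm{cost}_\ell\le2\sum_\ell\mathrm{gain}_\ell,\tag{4}$$
where $\ell$ ranges over the powers of two below $\tau$.

We first bound the cost. If $\ell\le\kappa^2$, then $\mathrm{cost}_\ell\le2k\ell\eta_\ell^2=\ell\eta_\ell G_\ell/400$. If $\ell>\kappa^2$, Lemmas 3.2 and 3.3 give $\mathrm{cost}_\ell\le41\kappa^2k\eta_\ell^2=\frac{41}{800}\ell\eta_\ell G_\ell$. In both cases,
$$\mathrm{cost}_\ell\le\ell\eta_\ell G_\ell/16.$$

For $\ell\ge2$, phase $\ell/2$ is complete. Its step size is at least $\eta_\ell/2$, and by (1) each of its updates has $g_t+\theta\ge g_\ell+\theta>G_\ell/2$. Hence
$$\mathrm{gain}_{\ell/2}\ge\ell\eta_\ell G_\ell/8\ge2\,\mathrm{cost}_\ell.$$
For the first phase, $\mathrm{gain}_1\ge\eta_1G_1/2\ge8\,\mathrm{cost}_1$, and also $\mathrm{gain}_1\ge\theta^2/(800k)=2m\zeta$. Since $\frac12+\frac18+1\le2$, inequality (4) follows. ∎

Lemma 3.4 suggests continuing for as long as $A$ beats the solver on average. However, it weights each context by its step size. We therefore make the decision separately for each phase and level.

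**Proof of Theorem 3.1.** A *cell* is a pair $(\ell,G)$ of a phase $\ell\le T_0$ and a level $G\le2(k+\theta)$. There are $K=O(\log^2(2k/\varepsilon))$ cells. A *table* $d$ assigns to some of the cells a *deadline*, which is a step of the cell's phase. The corresponding predictor runs Algorithm 1 and returns $p_\tau$, where $\tau$ is the first step at which the trajectory ends or meets the deadline of its current cell. It makes $\tau$ calls, and the solver's answer to its output is $Z_\tau$.

*Estimation.* Let $B(d,t,G)$ be the set of contexts that reach step $t$, have $A\not\subseteq Z_t$, and are then at level $G$. This set depends only on the deadlines smaller than $t$. Define
$$R(d,t,G)=\mathbb E\Big[\big(y(A)-y(Z_t)-\theta\big)\,\mathbf 1\{x\in B(d,t,G)\}\Big].$$
There are at most $K(T_0+1)^{K+1}$ such quantities, each the mean of a variable bounded by $2k$ in absolute value. Let $\xi=\theta/K$, and draw
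$$O\big(k^2K^2\varepsilon^{-2}(K\log T_0+\log(2/\delta))\big)$$
fresh samples. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ every empirical mean $\hat R$ is within $\xi$ of its expectation $R$. Assume this event and the success of the rule selection.

*Choosing the table.* Start with no deadlines. For $t=1,2,\dots$, call a cell of the current phase *open* if it has no deadline yet, and do the following.

1. Give deadline $t$ to each open cell with $\hat R(d,t,G)\le2\xi$.
2. If the values $\hat R(d,t,G)$ of the cells still open sum to at most $\theta$, give them deadline $t$ too, set $T=t$, and finish.

The sets $B(d,T_0,G)$ are empty by Lemma 3.3, so $T\le T_0$. Every context stops by step $T$. Let $\hat\gamma$ be the resulting predictor.

*Competitiveness.* A context whose trajectory ends has $y(Z_\tau)\ge y(A)$. Every other context stops at the deadline of exactly one cell. A cell closed by the first instruction has $R\le3\xi$ at its deadline. For the cells closed by the second, the values $R$ sum to at most $\theta$ plus $\xi$ per cell. Therefore
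$$\mathbb E[y(A)-y(Z_\tau)]\le\theta+(\theta+3\xi K)=5\theta.$$
Rule selection loses at most another $\theta$, for a total of $\varepsilon$.

*Error.* Fix $t<T$. Update $t$ is made exactly on the sets $B(d,t,G)$ of the cells left open at step $t$. Each of these cells has $R\ge\hat R/2>0$, so their values $R$ sum to at least $\theta/2$. Their step sizes are at least $\frac{\theta}{800k}\max\{1,t/(2\kappa^2)\}$. Applying Lemma 3.4 to $\mu(x)$ and taking expectations gives
$$\operatorname{err}(\hat\gamma)\le\operatorname{err}(\gamma)-\frac{\theta^2}{800k}\sum_{t<T}\max\Big\{1,\frac t{2\kappa^2}\Big\}.\tag{5}$$
In particular, $\hat\gamma$ is harmless.

*Number of calls.* Since $\operatorname{err}(\hat\gamma)\ge0$, inequality (5) implies $T-1\le800kr/\theta^2$ and $(T-1)^2\le3200\kappa^2kr/\theta^2$. Together with $T\le T_0$, this gives
$$T=O\big(\min\{\kappa k,\ \kappa\sqrt{kr}/\varepsilon,\ kr/\varepsilon^2\}\big).$$
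This is $O(Q)$ for constant $\kappa$, and $O(Q^2)$ for $\kappa=2k$. ∎

## 4 Lower Bounds

**Theorem 4.1.** *Let $\varepsilon\le1/32$, $k$ and $r$ satisfy $Q\ge1000$, and fix a row of the table in Section 1.1. There is a family of instances of that row's type, each with one rule, noiseless labels and $\operatorname{err}(\gamma)\le r$, for which the following holds.*

*Take any randomized black-box learner that respects the row's range and uses at most $m^{k/20}$ samples and solver calls in total during training. On some instance of the family, with probability at least $9/10$, its predictor is not harmless, or misses the row's goal, or makes on average at least the row's number of calls, up to an absolute constant factor.*

*In rows 1, 2 and 5, all feasible sets have the same size.*

The number of elements $m$ can be taken polynomial in $k$, $r$ and $1/\varepsilon$, or arbitrarily large. The training budget therefore accommodates the learners of Fact 2.3 and Theorem 3.1.

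The example in the introduction assumed that unseen edges are left unchanged. We enforce this by hiding each overestimated element among many correctly predicted copies. We then use so many independent contexts that training cannot locate the hidden elements.

### 4.1 Instance Construction

**The gadget.** There are $s$ disjoint *groups*. Each group has $L$ elements called *slots*, indexed modulo $L$, and $f$ elements called *fillers*. It also has $J$ *traps*. Each trap comes in $M$ disjoint *copies*, each consisting of $b$ new elements. A *secret* designates one copy of each trap as *real*. Let $E_0$ be the set of all these elements.

A feasible set makes one choice in each group:

- the *default*, which takes all slots and fillers; or
- a single trap $j\in\{1,\dots,J\}$, which takes the real copy of that trap and all slots except slot $j\bmod L$.

Let $A_0$ take the default in every group, and put $\Delta=8\varepsilon/s\le1/4$. The predicted weight is $v$ on slots, $1$ on fillers, and $(v+f+\Delta)/b$ on each element of each copy. The true weights are the same, except that each element of a real copy has weight $(v+f-\Delta)/b$. Thus every trap appears to gain $\Delta$ over the default, and in fact loses $\Delta$.

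The parameters are as follows.

| Row | $s$ | $L$ | $b$ | $f$ | $v$ | $J$ |
|---|---|---|---|---|---|---|
| 1 | $\lfloor k/L\rfloor$ | $\lfloor Q/1000\rfloor$ | $1$ | $0$ | $1/2$ | $L$ |
| 2 | $1$ | $\lfloor k/2\rfloor$ | $\lfloor k/2\rfloor$ | $b-1$ | $1/2$ | $\lfloor Q^2/1000\rfloor$ |
| 3 | $1$ | $\lfloor k/2\rfloor$ | $\lfloor k/2\rfloor$ | $0$ | $1/2$ | $\lfloor Q^2/1000\rfloor$ |
| 4 | $1$ | $\lfloor k/2\rfloor$ | $\lfloor k/2\rfloor$ | $0$ | $1$ | $\lfloor kr/(1000\varepsilon^2)\rfloor$ |
| 5 | $k$ | $1$ | $1$ | $0$ | $1/2$ | $\lfloor kr/(1000\varepsilon^2)\rfloor$ |

In row 1, each group is the graph of the introduction, with regular edges as slots and edges to the spare job as traps.

All weights lie in $(0,1]$. Feasible sets have between $sL\ge k/3$ and $k$ elements, and they have equal sizes in rows 1, 2 and 5. The squared error of the prediction is
$$r_0=\frac{4sJ\Delta^2}{b}=\frac{256J\varepsilon^2}{sb}\le r.$$
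In row 1, the inequality follows from $s\ge k/(2L)$ and $L^2\le10^{-6}kr/\varepsilon^2$. In the other rows, it follows from $sb\ge k/3$ and $J\le kr/(1000\varepsilon^2)$.

**Many contexts in one feasible family.** Take a prime $P$ with $|E_0|\le P\le2|E_0|$, and identify $E_0$ with a subset of the field $\mathbb F_P$. Let $E=E_0\times\mathbb F_P$, so that $m\le P^2$. The context $x$ is uniform over the polynomials over $\mathbb F_P$ of degree less than $D=\lfloor k/6\rfloor$. For $S\subseteq E_0$, let $S^x=\{(e,x(e)):e\in S\}$.

Each context receives its own secret. The family $\mathcal F$ consists of all sets $S^x$ such that $S$ is feasible under the secret of $x$. We say that $x$ *owns* $S^x$. Distinct polynomials agree at fewer than $D$ points, so the owner is unique.

On $E_0^x$, the vectors $\gamma(x)$ and $y=\mu(x)$ are the predicted and true weights of the gadget. Elsewhere they are zero. The single rule maps $\gamma(x)$ to $A_0^x$, which is well defined because the support of $\gamma(x)$ determines $x$. On all other inputs it returns one fixed set of this form. The solver breaks ties by a fixed total order on the subsets of $E$. Neither $\gamma$ nor the rule depends on the secrets.

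Call a group *safe* for $x$ in a set $Z\in\mathcal F$ if $x$ owns $Z$ and $Z$ takes the default in that group. In context $x$,
$$y(A_0^x)-y(Z)\ge\Delta\cdot\#\{\text{unsafe groups}\}.\tag{6}$$
If $x$ owns $Z$, this is an equality. Otherwise $y(Z)\le D-1$ and $y(A_0^x)\ge sL/2\ge D$, so the left side is at least $1\ge s\Delta$.

### 4.2 Analysis of the Construction

Let $\beta=\Delta/(1000b)$. Call a trap of context $x$ *intact* if $\hat\gamma(x)$ is within $\beta$ of $\gamma(x)$ on every element of its real copy.

**Lemma 4.2.** *Let $M$ be sufficiently large, and choose all real copies independently and uniformly. With probability at least $9/10$ over the secrets and the training, the following implication holds. If $\hat\gamma$ is harmless and makes at most $J/128$ calls on average, then at least $99\%$ of the pairs (context, trap) are intact.*

*Proof.* Let $\rho=4000r_0$. Every pair that is not intact falls into one of four classes.

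*Seen.* While $\hat\gamma(x)$ is evaluated, the solver returns a set owned by $x$ that uses the trap. One call shows at most one of the $J$ traps of each group. Under the assumption on calls, these pairs form a fraction at most $1/128$.

*Touched.* During training, $x$ is sampled or owns a set returned by the solver. These pairs form a fraction at most $m^{k/20}/P^D\le P^{k/10-k/6+1}\le1/P\le1/M$.

*Far.* We have $\|\hat\gamma(x)-\gamma(x)\|^2>\rho$. By the triangle inequality, a harmless predictor satisfies
$$\mathbb E\|\hat\gamma(x)-\gamma(x)\|^2\le4r_0.\tag{7}$$
These pairs then form a fraction at most $1/1000$.

*Lucky.* The pair is not intact and belongs to none of the other three classes.

To bound the last class, fix a context $x$ and one of its traps. Consider a modified run of the training followed by the evaluation at $x$, with the same coins and sampled contexts. In this run, the sets owned by $x$ that use the trap are deleted from $\mathcal F$, and the label of $x$ is replaced by $\gamma(x)$. Let $p'$ be its output, or $\gamma(x)$ if it has none. Then $p'$ is independent of which copy of the trap is real.

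Deleting sets other than the solver's answer does not change that answer. So if the pair is neither seen nor touched, induction on the calls shows that the two runs coincide, and $\hat\gamma(x)=p'$. If $\|p'-\gamma(x)\|^2\le\rho$, at most $\rho/\beta^2$ of the $M$ copies contain an element that $p'$ moves by more than $\beta$. Hence the pair is lucky with probability at most $\rho/(\beta^2M)$.

By Markov's inequality, with probability at least $9/10$ the lucky pairs form a fraction at most $10\rho/(\beta^2M)$. For $M\ge1000(1+10\rho/\beta^2)$, the four fractions sum to at most $1/128+2/1000<1/100$. ∎

**Proof of Theorem 4.1.** By averaging, fix secrets for which the implication of Lemma 4.2 holds with probability at least $9/10$ over the training. In each row, $J$ is within a constant factor of the claimed bound. It therefore suffices to show that a harmless predictor with $99\%$ of the pairs intact misses the goal. Write $p=\hat\gamma(x)$ and $Z=c^\star(p)$.

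*Rows 1–4.* Suppose that $\hat\gamma$ is competitive. By (6), the fraction of pairs (context, group) that are unsafe in $Z$ is at most $\varepsilon/(s\Delta)=1/8$. By Markov's inequality, at most $4\%$ of these pairs have fewer than $3J/4$ intact traps. So at least $3/4$ of them are safe and have at least $3J/4$ intact traps. Call such pairs *good*.

In a good pair, switching from the default to an intact trap $j$ is feasible and cannot increase $p(Z)$. Thus
$$p(\text{slot }j\bmod L)+p(\text{fillers})\ge v+f+\Delta-b\beta.$$
Fillers exist only in row 2, where the range is $[0,1]$. Hence $p(\text{fillers})\le f$ in all four rows, and
$$p(\text{slot }j\bmod L)\ge v+\Delta/2.\tag{8}$$
In row 4 we have $v=1$, so (8) contradicts the range.

In rows 1–3 we have $J\le bL$. Each slot serves at most $\lceil J/L\rceil$ traps, so in a good pair the number of slots satisfying (8) is at least
$$\frac{3J/4}{\lceil J/L\rceil}\ge\frac38\min\{J,L\}\ge\frac{3J}{8b}.$$
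The true weight of a slot is $v$. The contribution of the slots to $\operatorname{err}(\hat\gamma)$ is therefore at least
$$\frac{3s}{4}\cdot\frac{3J}{8b}\cdot\frac{\Delta^2}{4}=\frac{9}{512}\,r_0.$$

Each element in the real copy of an intact trap has squared error at least $(2\Delta/b-\beta)^2\ge0.999\,(2\Delta/b)^2$. These elements contribute at least $0.99\cdot0.999\,r_0>0.989\,r_0$. Since $9/512>0.017$, we get $\operatorname{err}(\hat\gamma)>r_0=\operatorname{err}(\gamma)$, which contradicts harmlessness.

*Row 5.* Let $Y_j$ be the set owned by $x$ that takes trap $j$ in all $k$ groups. By optimality,
$$p(Z)\ge\frac1J\sum_{j=1}^Jp(Y_j)=\frac k2+k\Delta+\frac1J\sum_e\big(p(e)-\gamma_e(x)\big),$$
where the last sum is over the $kJ$ elements of the real copies of $x$.

The intact traps contribute at least $-\beta kJ$ to that sum. The expected number of other traps is at most $kJ/100$. By Cauchy–Schwarz, (7) and $r_0=4kJ\Delta^2$, their expected contribution is at least
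$$-\sqrt{(kJ/100)\cdot4r_0}=-0.4\,kJ\Delta.$$
It follows that $\mathbb E[p(Z)]\ge k/2+k\Delta/2=k/2+4\varepsilon$.

On the other hand, (6) gives $y(Z)\le y(A_0^x)=k/2$. The test $S(x)=c^\star(\hat\gamma(x))$ thus has bias at least $4\varepsilon$, and $\hat\gamma$ is not multicalibrated. ∎

## 5 Other Models

The proof of Theorem 3.1 gives $O(Q)$ calls whenever Lemma 3.2 holds with a constant $\kappa$. In the following models it does so with $U=1$, so predictions stay in $[0,1]$.

**Max-weight base.** Let $\mathcal F$ be the independent sets of a matroid of rank $k$. One solver call, with weight $2$ on the rule's output and $1$ elsewhere, extends that output to a base $A$.

Suppose that $t\ge2$ and some $e\in A\setminus Z_t$ has $p_t(e)=1$. By optimality, $Z_t+e$ is dependent. Its unique circuit contains an element $e'\notin A$, and $p_t(e')<1$. Then $Z_t+e-e'$ is independent and heavier than $Z_t$, a contradiction. So every element of $A\setminus Z_t$ is hit, and $\kappa=2$ works.

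**Finding the best action.** This is a matroid of rank one. A constant number of calls suffices for any number of actions and any precision, compared with $O(r/\varepsilon^2)$ in Fact 2.3.

**Matchings with small predictions.** Suppose the instance is balanced and all entries of $\gamma$ are at most $1/2$. The right side of (2) is then at most $a/2$, so $\kappa=4$ works with $U=1$. For matchings on $n$ nodes, this gives $O(\min\{n,\sqrt{nr}/\varepsilon\})$ calls.

## 6 Limitations

The lower bounds concern learners that reach the constraints only through the solver, and they are worst-case over feasible families. They do not apply to a predictor that knows it faces matchings in the complete graph, since such a predictor could run its own matching code. For that family our upper bounds apply, but our only lower bound is the $\Omega(n)$ example of the introduction. It covers odd $n$ and repairs that change only returned edges. We do not know whether a repair of that kind can achieve $O(n)$ calls and range $[0,1]$ for every $\gamma$, with the sample size of Theorem 3.1.

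Our predictor tracks the single best rule and makes no attempt to combine rules, as multicalibration may do in practice. By row 5, its predicted value for the chosen solution cannot be unbiased in general. Finally, the analysis needs an exact solver, and we have neither optimized the constants nor run experiments.
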